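\documentclass[aps,pre,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\be}{{\bf e}}
\newcommand{\T}{{\rm T}}
\newcommand{\D}{{\cal D}}
\newcommand{\ba}{\bar{a}}
\newcommand{\mless}{\prec_{\bp}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Le Chatelier principle for finite perturbations in replicator dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An equilibrium obeys the Le Chatelier principle if its perturbations begin to decay at once. For the replicator dynamics of a matrix game with an interior Nash equilibrium $\bp$, Allahverdyan and Galstyan expressed this as a majorization relation. They solved the resulting conditions for infinitesimal perturbations and, with three strategies, for the whole simplex. Here we treat any number $n$ of strategies and perturbations of any size. On every domain that is closed under majorization relative to $\bp$, the principle is equivalent to the monotonicity of one quantity, the largest ratio $x_k/p_k$. If this ratio never grows in the domain, then no convex divergence from $\bp$ does. For the domain of all perturbations weaker than a given one, the criterion is a finite list of explicit inequalities. We find the largest spread of the ratios $x_k/p_k$ and the largest invasion for which the principle holds. The first has a closed form, while deciding the principle for invasions of a given size is coNP-complete. We also determine when the weak principle holds under all rescalings of the pay-off columns. Contrary to a conjecture of the same authors, for every $n\geq4$ there are mutualistic games whose globally stable equilibrium amplifies arbitrarily small perturbations.
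\end{abstract}

\maketitle

\section{Introduction}

{\it A system in equilibrium answers a disturbance by a change that opposes it.} This rule of Le Chatelier asks for more than asymptotic stability. A stable system may first move away from its equilibrium and return only later. Such transients are well known in ecology \cite{neubert}, and they matter because a group that has become small is easily lost.

Allahverdyan and Galstyan \cite{AG} made the rule precise for populations. They require that the state descend in the majorization order relative to the equilibrium. Equivalently, a whole family of convex divergences must be Lyapunov functions. For the replicator dynamics they showed that the principle holds at a given perturbation exactly when the pay-off matrix has a certain perturbation-dependent decomposition with a mutualistic part. They obtained explicit necessary and sufficient conditions in two limits: for the linearized dynamics, and for the whole simplex with three strategies. Between these limits they gave a sufficient condition and numerical examples.

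Our aim is to find how large a perturbation a given equilibrium can resist. The natural way to bound the size of perturbations is to take a domain that contains, along with any perturbation, all those weaker in the majorization order. We call such domains hereditary. Balls around the equilibrium in relative entropy or in total variation are examples.

Throughout, we consider one population with $n\geq 2$ strategies, linear fitness and an interior Nash equilibrium $\bp$. We show the following.
{\it i)} On any hereditary domain the principle holds if and only if $\max_k x_k/p_k$ does not grow there. For the perturbations weaker than a given one, this amounts to finitely many explicit inequalities (Theorem \ref{t1}).
{\it ii)} When the spread of the ratios $x_k/p_k$ is bounded, $n(n-1)$ inequalities remain (Theorem \ref{t2}). Their two limits give the local and the global criterion for all $n$. The local criterion of \cite{AG} has to be made strict for the non-linear equation, unless the game is trivial.
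{\it iii)} For invasions by arbitrary mixtures of strategies there is an exact barrier, and comparing it with a given number is coNP-complete (Theorem \ref{t3}). The sufficient condition of \cite{AG} can underestimate this barrier by an arbitrarily large factor.
{\it iv)} The weak principle holds for all rescalings of the pay-off columns exactly under a condition of Dobrushin type (Theorem \ref{t4}). This condition is mutualism for $n=3$. For $n\geq4$ it is stronger, and the extension of the three-strategy result conjectured in \cite{AG} fails.

Section \ref{s2} sets up the principle and the domains. Section \ref{s3} recalls the replicator equation and the known criteria. The general criterion is derived in section \ref{s4} and applied to concrete domains in section \ref{s5}. Section \ref{s6} deals with the weak principle. Relations to earlier work and open questions are collected in the last section.

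\section{Le Chatelier principle}
\label{s2}

\subsection{The formulation}

The state of a population of $n$ groups is a vector $\bx$ in the simplex ${\bf S}_n=\{\bx\geq0,\ \sum_kx_k=1\}$. Fix a rest-point $\bp>0$ and put
\begin{equation}
y_k=x_k/p_k .
\end{equation}
For a set $W$ of groups, $x(W)=\sum_{k\in W}x_k$, and $\bx_W$ is the vector that equals $\bx$ on $W$ and vanishes elsewhere. A non-empty proper set $S$ is {\it leading} for $\bx$ if $y_i\geq y_k$ for all $i\in S$ and $k\notin S$. A group $i$ is {\it strongest} if $y_i=\max_ky_k$. The Le Chatelier principle \cite{AG} holds at $\bx$ if\footnote{In \cite{AG} groups with equal $y_k$ are ordered by decreasing $\dot y_k$, and (\ref{lc}) is imposed on the initial segments of this ordering. The two definitions agree. A leading set consists of all groups above some level and some of the groups at that level. The sum $\dot x(S)$ is largest when the latter are those with $\dot y_k>0$, and this choice is an initial segment (possibly empty or complete, in which case the sum is zero).}
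\begin{equation}
\label{lc}
\dot x(S)\leq0\quad\text{for every leading set } S .
\end{equation}

Order the groups by decreasing $y_k$, and let $S_j$ consist of the first $j$ of them. The Lorenz curve $\ell_\bx$ is the concave polygon through the points $(p(S_j),x(S_j))$, $0\leq j\leq n$. Its first and last slopes are $\max_ky_k$ and $\min_ky_k$. Since $\ell_\bx(s)$ is the maximum of $\sum_kc_kx_k$ under $0\leq c_k\leq1$ and $\sum_kc_kp_k=s$, we have
\begin{equation}
\label{knap}
x(W)\leq\ell_\bx(p(W)) .
\end{equation}
For a non-empty proper $W$, equality forces $W$ to be leading. Otherwise one could increase the sum by moving weight to a group with a larger ratio.

We say that $\bx'$ is {\it weaker} than $\bx$, and write $\bx'\mless\bx$, if $\ell_{\bx'}\leq\ell_\bx$. It is classical \cite{ruch,joe,ende} that this holds if and only if $F_f(\bx')\leq F_f(\bx)$ for every continuous convex $f$ on $[0,\infty)$, where
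\begin{equation}
\label{div}
F_f(\bx)=\sum_kp_kf(x_k/p_k).
\end{equation}

\subsection{Domains of perturbations}
\label{s2b}

A set $\D\subseteq{\bf S}_n$ is {\it hereditary} if $\bx\in\D$ and $\bx'\mless\bx$ imply $\bx'\in\D$. Every ball $F_f(\bx)\leq{\rm const}$ is hereditary.

Call a {\it profile} any concave function $L:[0,1]\to[0,1]$, other than the identity, with $L(0)=0$ and $L(1)=1$. It may jump at $0$. A profile is non-decreasing, $L(s)/s$ is non-increasing, and $L(s)>s$ for $0<s<1$. It defines the polytope
\begin{equation}
\label{DL}
\D_L=\{\bx\in{\bf S}_n:\ x(W)\leq L(p(W))\ \text{for all } W\}.
\end{equation}
By (\ref{knap}) and concavity, $\bx\in\D_L$ if and only if $\ell_\bx\leq L$. It is enough to check the inequalities (\ref{DL}) on the sets $S_j$ of one decreasing ordering. Thus $\D_L$ is hereditary. It contains a neighbourhood of $\bp$, because $L(s)>s$.

For $L=\ell_{\bx^0}$ with $\bx^0\neq\bp$, the polytope $\D_L$ consists of all perturbations weaker than $\bx^0$. Hence every non-empty hereditary set other than $\{\bp\}$ is a union of polytopes (\ref{DL}).

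\subsection{Weak formulation}

A perturbation $\bx$ is {\it amplified} if, for some decreasing ordering of the $y_k$,
\begin{equation}
\label{amp}
\dot x(S_j)>0,\qquad j=1,\dots,n-1 .
\end{equation}
The weak Le Chatelier principle holds at $\bx$ if $\bx$ is not amplified. The treatment of ties will play no role: our sufficient condition covers all orderings, and our counterexamples have no ties.

\section{Replicator dynamics}
\label{s3}

\subsection{Equations of motion and Nash equilibrium}

For a pay-off matrix $A=\{a_{ik}\}$ the replicator equation is \cite{hofbauer}
\begin{equation}
\label{rep}
\dot x_i=x_ir_i(\bx),\qquad r_i(\bx)=(A\bx)_i-\bx^\T A\bx .
\end{equation}
Adding a constant to a column of $A$ does not change (\ref{rep}), so we take $a_{kk}=0$. The game is {\it mutualistic} if all $a_{ik}\geq0$. We assume that $\bp>0$ is a Nash equilibrium, i.e., that $(A\bp)_i$ does not depend on $i$. Its stability is not assumed.

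Define
\begin{equation}
\ba_k=\sum_lp_la_{lk},\qquad B_{ik}=a_{ik}-\ba_k,\qquad Q(\bz)=-\bz^\T B\bz .
\end{equation}
Then
\begin{equation}
\label{B}
B\bp=0,\qquad \bp^\T B=0,\qquad r_i(\bx)=(B\bx)_i+Q(\bx).
\end{equation}
The first two relations give, for any real vector $\bz$,
\begin{equation}
\label{Q}
Q(\bz)=\frac12\sum_{i\neq k}p_ip_kB_{ik}\Big(\frac{z_i}{p_i}-\frac{z_k}{p_k}\Big)^2 .
\end{equation}

\subsection{Known criteria}

It was shown in \cite{AG} that the principle holds at $\bx$ whenever
\begin{equation}
\label{suff}
a_{ik}\geq\sum_lx_la_{lk}\quad\text{for all } i\neq k .
\end{equation}
It was also shown there that the equation linearized at $\bp$ satisfies the principle if and only if
\begin{equation}
\label{loc}
B_{ik}\geq0\quad\text{for all } i\neq k .
\end{equation}
We shall use two consequences of (\ref{loc}), both read off from (\ref{B}, \ref{Q}). The form $Q$ is positive semidefinite, and so each growth rate $r_i(\bx)$ is a {\it convex} function of $\bx$.

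\section{Criteria of the Le Chatelier principle for finite perturbations}
\label{s4}

Taking $S=\{i\}$ in (\ref{lc}) gives the necessary condition
\begin{equation}
\label{max}
r_i(\bx)\leq0\quad\text{whenever } i \text{ is a strongest group of } \bx .
\end{equation}
At a single point, (\ref{max}) is much weaker than (\ref{lc}). We now show that on a hereditary domain the two are equivalent, and then reduce (\ref{max}) to a finite test.

\subsection{Depletion of one group}
\label{s4a}

Let $\be_k$ be the $k$th vertex of the simplex. Consider
\begin{equation}
\label{dep}
\bx=\lambda\bp-(\lambda-1)\be_k,\qquad 1<\lambda<\frac1{1-p_k}.
\end{equation}
Here group $k$ is depleted and every other group is strongest, with ratio $\lambda$. From (\ref{B}) and $B_{kk}=-\ba_k$ we get
\begin{equation}
\label{rdep}
r_i(\bx)=-(\lambda-1)(a_{ik}-\lambda\ba_k),\qquad i\neq k .
\end{equation}
Suppose that for each $k$ condition (\ref{max}) holds at one such point, with $\lambda=\lambda_k$. Then $a_{ik}\geq\lambda_k\ba_k$ for $i\neq k$. Multiplying by $p_i$ and summing gives $[1-\lambda_k(1-p_k)]\,\ba_k\geq0$. Therefore
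\begin{equation}
\label{margin}
\ba_k\geq0,\qquad B_{ik}\geq(\lambda_k-1)\ba_k\geq0\qquad(i\neq k).
\end{equation}
In particular, (\ref{loc}) holds.

Let $\ba_k=0$ for some $k$. Then $B_{kk}=0$, and $(B\bp)_k=0$ forces the whole $k$th row of $B$ to vanish. By (\ref{margin}), $\ba_l=0$ for all $l$. Now $A=B$ has non-negative entries and $A\bp=0$, so $A=0$. Hence {\it if (\ref{max}) holds in a neighbourhood of $\bp$, then either $A=0$ or}
\begin{equation}
\label{strict}
B_{ik}>0\quad\text{for all } i\neq k .
\end{equation}

\subsection{Reduction to the strongest component}
\label{s4b}

Assume (\ref{loc}). Let $S$ be leading for $\bx$, let $U$ be its complement, and put $\lambda=\min_{i\in S}y_i$. If $\lambda=0$, then $\bx_U=0$ and $\dot x(S)=-\dot x(U)=0$. So let $\lambda>0$. We cut the ratios off at the level $\lambda$:
\begin{equation}
\bx=\bz+\bu,\qquad \bz=\lambda\bp_S+\bx_U,\qquad \bu=\bx_S-\lambda\bp_S\geq0 .
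\end{equation}
Let $Z=\sum_kz_k\in(0,1]$ and $\hat\bx=\bz/Z$. Every member of $S$ is a strongest group of $\hat\bx$.

The truncated state is weaker than the original one:
\begin{equation}
\label{weaker}
\hat\bx\mless\bx .
\end{equation}
To see this, take a decreasing ordering for $\bx$ in which $S$ is an initial segment. It is also decreasing for $\hat\bx$. If $S_j\supseteq S$, then $1-\hat x(S_j)=[1-x(S_j)]/Z$, so $\hat x(S_j)\leq x(S_j)$. If $S_j\subset S$, then
\begin{equation}
\hat x(S_j)=\frac{p(S_j)}{p(S)}\,\hat x(S)\leq\frac{p(S_j)}{p(S)}\,x(S)\leq x(S_j),
\end{equation}
because the ratios decrease along the ordering. This proves (\ref{weaker}).

Now suppose that (\ref{max}) holds at $\hat\bx$. With $\sigma=x(S)$, Eqs.~(\ref{rep}, \ref{B}) give
\begin{equation}
\label{split}
\dot x(S)=\bx_S^\T B\bx-\sigma\,\bx^\T B\bx=\bw^\T B\bz+\bw^\T B\bu,
\qquad \bw=(1-\sigma)\bx_S-\sigma\bx_U .
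\end{equation}
We show that neither term is positive.

The components of $\bw$ sum to zero. Hence
\begin{equation}
\bw^\T B\bz=Z\sum_kw_kr_k(\hat\bx)
=Z\Big[(1-\sigma)\sum_{i\in S}x_ir_i(\hat\bx)-\sigma\sum_{k\in U}x_kr_k(\hat\bx)\Big].
\end{equation}
By (\ref{max}), $r_i(\hat\bx)\leq0$ for $i\in S$. Since $\sum_k\hat x_kr_k(\hat\bx)=0$ and $\bx_U=Z\hat\bx_U$, the sum over $U$ is non-negative. Thus $\bw^\T B\bz\leq0$.

The vector $\bu\geq0$ is supported in $S$, so (\ref{loc}) gives $(B\bu)_k\geq0$ for $k\in U$. Consequently $\bx_U^\T B\bu\geq0$ and $\bp_U^\T B\bu\geq0$. Using $\bp^\T B=0$ and $Q\geq0$ we also get
\begin{equation}
\bx_S^\T B\bu=\lambda\,\bp_S^\T B\bu+\bu^\T B\bu=-\lambda\,\bp_U^\T B\bu-Q(\bu)\leq0 .
\end{equation}
Thus $\bw^\T B\bu\leq0$, and (\ref{split}) yields $\dot x(S)\leq0$.

Hence, {\it under (\ref{loc}), the principle holds at $\bx$ provided that (\ref{max}) holds at all perturbations weaker than $\bx$.}

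\subsection{Reduction to finitely many perturbations}
\label{s4c}

Fix a profile $L$. For an arbitrary ordering $\pi$ of the groups put
\begin{equation}
S^\pi_j=\{\pi(1),\dots,\pi(j)\},\qquad P_j=p(S^\pi_j),\qquad \lambda_j=L(P_j)/P_j,
\end{equation}
so that $\lambda_1\geq\dots\geq\lambda_n=1$. For $1\leq\lambda\leq\lambda_1$ let $L_\lambda(s)=\min\{\lambda s,L(s)\}$. Define the vector $\bx^\pi(\lambda)$ by requiring that its mass on $S^\pi_j$ be
\begin{equation}
\label{partial}
L_\lambda(P_j)=P_j\min\{\lambda,\lambda_j\},\qquad j=1,\dots,n .
\end{equation}
The function $L_\lambda$ is concave, non-decreasing and at most $L$, with $L_\lambda(1)=1$. So $\bx^\pi(\lambda)$ is a probability vector whose ratios decrease along $\pi$, and it lies in $\D_L$. The group $\pi(1)$ is strongest for it.

The {\it test perturbations} are $\bx^{\pi,m}=\bx^\pi(\lambda_m)$ with $1\leq m\leq n-1$. Explicitly,
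\begin{equation}
\label{test}
x^{\pi,m}_{\pi(j)}=
\begin{cases}
p_{\pi(j)}\,L(P_m)/P_m, & j\leq m,\\
L(P_j)-L(P_{j-1}), & j>m .
\end{cases}
\end{equation}
For $m=n$ this formula gives $\bx^{\pi,n}=\bp$.

We need the theorem of Edmonds and Shapley \cite{edmonds,shapley}. Let $G$ be a submodular function on the subsets of a finite set $E$, with $G(\emptyset)=0$. Then every vector ${\bf v}$ with $v(W)\leq G(W)$ for all $W\subseteq E$ and $v(E)=G(E)$ is a convex combination of the vectors of successive increments of $G$ along the orderings of $E$.

Let $\bx\in\D_L$, let $i$ be strongest, and put $\lambda=y_i$. Then $1\leq\lambda\leq L(p_i)/p_i$, and $x(W)\leq L_\lambda(p(W))$ for all $W$. On the set $E$ of groups other than $i$ define
\begin{equation}
G(W)=L_\lambda(p_i+p(W))-\lambda p_i .
\end{equation}
This function is submodular because $L_\lambda$ is concave. It satisfies $G(\emptyset)=0$, $x(W)\leq G(W)$ and $x(E)=G(E)$. By the theorem, $\bx$ is a convex combination of the vectors $\bx^\pi(\lambda)$ with $\pi(1)=i$.

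For each such $\pi$, the number $\lambda$ lies in some interval $[\lambda_{m+1},\lambda_m]$. On this interval all the masses (\ref{partial}) are affine in $\lambda$. So $\bx^\pi(\lambda)$ lies on the segment between $\bx^{\pi,m}$ and $\bx^{\pi,m+1}$.

Hence {\it every $\bx\in\D_L$ for which $i$ is strongest is a convex combination of $\bp$ and of test perturbations with $\pi(1)=i$.}

\subsection{The criterion}

The three steps combine into our main result.

\begin{theorem}
\label{t1}
Let $\bp>0$ be a Nash equilibrium of $A$, with any $n\geq2$, and let $\D$ be hereditary. The following are equivalent.

(a) The Le Chatelier principle (\ref{lc}) holds at every $\bx\in\D$.

(b) Condition (\ref{max}) holds at every $\bx\in\D$.

(c) Every solution starting in $\D$ satisfies $\bx(t')\mless\bx(t)$ for all $t'\geq t\geq0$. That is, all the divergences (\ref{div}) are non-increasing along it.

\noindent If $\D=\D_L$ for a profile $L$, they are also equivalent to:

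(d) $B_{ik}\geq0$ for all $i\neq k$, and for all orderings $\pi$ and all $1\leq m\leq n-1$ the test perturbations (\ref{test}) satisfy
\begin{equation}
\label{finite}
(A\bx^{\pi,m})_{\pi(1)}\leq(\bx^{\pi,m})^\T A\,\bx^{\pi,m}.
\end{equation}
\end{theorem}

{\it Proof.} We may assume that $\D$ contains a point other than $\bp$. Then it contains a neighbourhood of $\bp$; see section \ref{s2b}. So (b) implies (\ref{loc}) by section \ref{s4a}, and then (b) implies (a) by section \ref{s4b}.

Assume (a), and let $\bx^0\in\D$ with $\bx^0\neq\bp$. Consider the polytope $\D_{L_0}\subseteq\D$ with $L_0=\ell_{\bx^0}$. By Nagumo's theorem \cite{nagumo}, a polytope is forward invariant under a smooth vector field if at each of its points the field respects, to first order, every constraint that is active there. The constraints $x_k\geq0$ and $\sum_kx_k=1$ are respected by (\ref{rep}). If $x(W)=L_0(p(W))$ for a non-empty proper $W$, then (\ref{knap}) is an equality. So $W$ is leading, and $\dot x(W)\leq0$ by (a). Thus the solution starting at $\bx^0$ stays weaker than $\bx^0$, and in particular it stays in $\D$. Restarting it at time $t$ gives (c).

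Under (c) the first slope $\max_ky_k$ of the Lorenz curve does not increase. If $i$ is strongest at time $0$, then $y_i(t)\leq y_i(0)$ for $t\geq0$, which gives (b).

Let $\D=\D_L$. Then (b) implies (d), since the test perturbations lie in $\D_L$ and have $\pi(1)$ as a strongest group. Conversely, under (d) each $r_i$ is convex. It vanishes at $\bp$ and is non-positive at the test perturbations with $\pi(1)=i$. By section \ref{s4c} it is non-positive wherever $i$ is strongest in $\D_L$, which is (b). $\square$

For given $\bp$ and $L$, the conditions in (d) are linear in $A$. So the games that obey the principle on $\D_L$ form a polyhedral cone. With $L=\ell_{\bx^0}$, the theorem decides whether the principle holds for a given perturbation $\bx^0$ together with all weaker ones.

\section{The Le Chatelier principle on concrete domains}
\label{s5}

\subsection{Bounded spread of the ratios}

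For $1<R<\infty$ let
\begin{equation}
{\cal H}_R=\{\bx\in{\bf S}_n:\ {\max}_k\,y_k\leq R\,{\min}_k\,y_k\}.
\end{equation}
This is a ball around $\bp$ in Hilbert's projective metric. It is hereditary, since passing to a weaker perturbation cannot raise $\max_ky_k$ or lower $\min_ky_k$.

The ball contains the point (\ref{dep}) with $\lambda=(1-p_k+p_k/R)^{-1}$. By (\ref{rdep}), the principle on ${\cal H}_R$ requires
\begin{equation}
\label{R}
\Big(1-p_k+\frac{p_k}{R}\Big)a_{ik}\geq\ba_k\quad\text{for all } i\neq k .
\end{equation}

Conversely, assume (\ref{R}). Put $\mu_k=\min_{l\neq k}a_{lk}$, which is non-negative by (\ref{margin}). Let $\bx\in{\cal H}_R$ and $\lambda=\max_ly_l$. Using $x_k\geq\lambda p_k/R$ and $x_l\leq\lambda p_l$, we get for $i\neq k$
\begin{equation}
\label{est}
a_{ik}-\sum_lx_la_{lk}\;\geq\; x_k\mu_k-\sum_{l\neq k}x_l(a_{lk}-\mu_k)
\;\geq\;\lambda\Big[\Big(1-p_k+\frac{p_k}{R}\Big)\mu_k-\ba_k\Big]\;\geq\;0 .
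\end{equation}
This is (\ref{suff}). It implies (\ref{max}), because for a strongest group $i$ the Nash property of $\bp$ gives
\begin{equation}
r_i(\bx)=-\sum_{k\neq i}(\lambda p_k-x_k)\Big(a_{ik}-\sum_lx_la_{lk}\Big).
\end{equation}
Together with Theorem \ref{t1}, this proves:

\begin{theorem}
\label{t2}
Let $\bp>0$ be a Nash equilibrium and $1<R<\infty$. The principle holds on ${\cal H}_R$ if and only if (\ref{R}) holds. For $A\neq0$ this means that (\ref{strict}) holds and $R\leq R_*$, where
\begin{equation}
\label{Rstar}
\frac1{R_*}=\max_k\frac{\ba_k-(1-p_k)\mu_k}{p_k\mu_k}.
\end{equation}
\end{theorem}

Under (\ref{strict}) we have $\ba_k=-B_{kk}>0$ and $\mu_k>\ba_k$, so $1<R_*\leq\infty$. Note that on these balls the sufficient condition (\ref{suff}) of \cite{AG} turns out to be necessary.

\subsection{Local and global validity of the principle}

Each ${\cal H}_R$ is a neighbourhood of $\bp$. Combining Theorem \ref{t2} with section \ref{s4a}, we find that {\it the principle holds in some neighbourhood of $\bp$ if and only if $A=0$ or the strict inequalities (\ref{strict}) hold.} If $A\neq0$ and one of the inequalities (\ref{loc}) is an equality, the non-linear terms violate the principle arbitrarily close to $\bp$.

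As an illustration, take the mutualistic family studied in \cite{AG}:
\begin{equation}
\label{ex3}
A=\begin{pmatrix}0&1+b&1-b\\ 1+b&0&1-b\\ 1+b&1-b&0\end{pmatrix},\qquad p_1=p_2=p_3=\frac13 .
\end{equation}
For $0<b<1/3$, Eq.~(\ref{Rstar}) gives $R_*=(1-b)/(2b)$. At $b=1/3$ condition (\ref{loc}) still holds. Yet depleting group $2$ makes the strongest group $3$ grow at the rate $\frac23(\lambda-1)^2$; see (\ref{rdep}).

Now let the principle hold on the whole simplex. Taking $R\to\infty$ in (\ref{R}) gives $a_{ik}\geq\ba_k/(1-p_k)$. The right-hand side is a weighted mean of the off-diagonal entries of column $k$, so all these entries equal $\mu_k\geq0$. Since $(A\bp)_i=\sum_k\mu_kp_k-\mu_ip_i$ does not depend on $i$, we get
\begin{equation}
\label{glob}
a_{ik}=c/p_k\quad(i\neq k),\qquad c\geq0 .
\end{equation}
Conversely, (\ref{glob}) gives $r_i=c\,(\sum_kx_ky_k-y_i)$, which satisfies (\ref{max}) everywhere. Hence {\it for every $n$ the principle holds globally if and only if (\ref{glob}) holds.} The case $n=3$ was stated in \cite{AG}.

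Condition (\ref{loc}) alone also has a global consequence. If $y_i=\min_ky_k$, then
\begin{equation}
r_i(\bx)=\sum_{k\neq i}B_{ik}p_k(y_k-y_i)+Q(\bx)\geq0 .
\end{equation}
So under (\ref{loc}) the most depleted group never declines, for any $n$ and any perturbation. This was observed in examples with $n=3$ in \cite{AG}.

\subsection{Invasions}
\label{s5c}

Let a fraction $\varepsilon\in(0,1)$ of the population be replaced by an arbitrary mixture of strategies:
\begin{equation}
{\cal I}_\varepsilon=\{(1-\varepsilon)\bp+\varepsilon\bq:\ \bq\in{\bf S}_n\}.
\end{equation}
This is $\D_L$ with $L(s)=(1-\varepsilon)s+\varepsilon$ for $s>0$. The test perturbations (\ref{test}) are
\begin{equation}
\bx^T=(1-\varepsilon)\bp+\varepsilon\,\bp_T/p(T),
\end{equation}
where $T$ runs over the non-empty proper sets of groups, and $\pi(1)$ over $T$. Define
\begin{equation}
b_i(T)=\sum_{k\notin T}B_{ik}p_k,\qquad \bar b(T)=\frac1{p(T)}\sum_{l\in T}p_lb_l(T).
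\end{equation}
Since $(B\bp_T)_i=-b_i(T)$, Eq.~(\ref{B}) gives
\begin{equation}
r_i(\bx^T)=-\frac{\varepsilon}{p(T)}\big[b_i(T)-\varepsilon\,\bar b(T)\big].
\end{equation}
By Theorem \ref{t1} and section \ref{s4a}, for $A\neq0$ the principle holds on ${\cal I}_\varepsilon$ exactly when (\ref{strict}) holds and
\begin{equation}
\label{eps}
\varepsilon\leq\varepsilon_*=\min_T\,\min_{i\in T}\frac{b_i(T)}{\bar b(T)} .
\end{equation}
For the game (\ref{ex3}) with $0<b<1/3$ this barrier is $\varepsilon_*=1-3b$.

To see what (\ref{eps}) can encode, take a graph on $n$ vertices with symmetric edge weights $g_{ik}\geq0$, $g_{kk}=0$, and at least one isolated vertex. Put
\begin{equation}
\label{graph}
a_{ik}=n+d_k+g_{ik}\quad(i\neq k),\qquad d_k=\sum_lg_{lk}.
\end{equation}
All rows have the same sum, so $p_k=1/n$ is a Nash equilibrium. Moreover $\ba_k=n-1+d_k$, whence $B_{ik}=1+g_{ik}$ for $i\neq k$. Let $U$ be the complement of $T$, and let $g(T,U)$ be the total weight between them. Then
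\begin{equation}
\frac{b_i(T)}{\bar b(T)}=\frac{|U|+g(\{i\},U)}{|U|+g(T,U)/|T|}\geq\Big[1+\frac{g(T,U)}{|T|\,|U|}\Big]^{-1},
\end{equation}
with equality if $i$ is isolated. The right-hand side is symmetric in $T$ and $U$, so we may place an isolated vertex in $T$. Therefore
\begin{equation}
\label{dense}
\varepsilon_*=\frac1{1+\Delta},\qquad \Delta=\max_T\frac{g(T,U)}{|T|\,|U|}.
\end{equation}

For a single edge $\{k,l\}$ of weight $K$ and $n\geq3$ we get $\varepsilon_*=(n-1)/(n-1+K)$. In contrast, (\ref{suff}) at the point $(1-\varepsilon)\bp+\varepsilon\be_l$, with $i\neq k,l$, demands $\varepsilon\leq1/(1+K)$. With $K=\sqrt n$ and $n\to\infty$, the range certified by (\ref{suff}) shrinks to zero while the true barrier tends to one. So the reduction of section \ref{s4b} reaches well beyond (\ref{suff}).

\subsection{Complexity of the invasion barrier}

The minimum in (\ref{eps}) runs over exponentially many sets. We show that this reflects a real difficulty by a reduction from MAX-CUT. That problem asks whether a simple graph has a cut with at least $c\geq1$ edges, and it is NP-complete \cite{gjs}. Doubling the graph is a standard device for showing that cut densities are hard to optimize \cite{matula,bonsma}. We give the argument because (\ref{dense}) needs an isolated vertex.

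Let the graph have $N$ vertices, $M\geq1$ edges and maximum cut $c_{\max}$. Take two copies of it with unit weights. Join each vertex to its twin by an edge of weight $K=(N+1)(N+2)M$, and add one isolated vertex. Thus $n=2N+1$.

A cut that separates all $N$ pairs of twins has sides of sizes $N$ and $N+1$. It induces the same cut in both copies, and every cut of the original graph arises in this way. The largest density $g(T,U)/(|T|\,|U|)$ among these cuts is
\begin{equation}
\label{best}
\frac{KN+2c_{\max}}{N(N+1)}\geq\frac K{N+1}.
\end{equation}
Any other cut has a smaller side of size $s\leq N$ and separates $j\leq\min\{s,N-1\}$ pairs. We have $j/[s(n-s)]\leq1/(N+2)$. For $s\leq N-1$ this is immediate, and for $s=N$ it follows from $(N-1)(N+2)\leq N(N+1)$. So the density of such a cut is at most
\begin{equation}
\frac{Kj+2M}{s(n-s)}\leq\frac K{N+2}+M=\frac K{N+1}.
\end{equation}
Hence $\Delta$ equals the left-hand side of (\ref{best}). Choose
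\begin{equation}
\varepsilon=\Big[1+\frac{KN+2c-1}{N(N+1)}\Big]^{-1}.
\end{equation}
By (\ref{dense}), the game (\ref{graph}) obeys the principle on ${\cal I}_\varepsilon$ if and only if $c_{\max}<c$. On the other hand, for any game a failure of the principle on ${\cal I}_\varepsilon$ is certified by a negative off-diagonal $B_{ik}$, or by a pair $i\in T$ with $r_i(\bx^T)>0$. We have proved:

\begin{theorem}
\label{t3}
Let $A\neq0$ have a Nash equilibrium $\bp>0$, and let $0<\varepsilon<1$. The principle holds on ${\cal I}_\varepsilon$ if and only if (\ref{strict}) and (\ref{eps}) hold. For rational $A$, $\bp$ and $\varepsilon$, with $n$ part of the input, deciding this is coNP-complete. It remains so for uniform $\bp$ and mutualistic integer pay-offs that satisfy (\ref{strict}).
\end{theorem}

\section{The weak principle for any number of groups}
\label{s6}

\subsection{Criterion under rescaling of the pay-offs}

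Mutualistic games with $n=3$ obey the weak principle, and a footnote in \cite{AG} conjectures that the argument extends to $n\geq4$. Mutualism is preserved when the columns of $A$ are multiplied by positive numbers. It is therefore natural to ask when the weak principle holds for all such rescalings, which are the barycentric transformations of \cite{zeeman}.

Put $C_{ik}=a_{ik}p_k$. This matrix has zero diagonal and equal row sums. Up to the unit of time, the rescaled games are
\begin{equation}
\label{family}
a^{(\bq)}_{ik}=C_{ik}/q_k,\qquad \bq\in{\bf S}_n,\quad \bq>0 .
\end{equation}
The game $A^{(\bq)}$ has the Nash equilibrium $\bq$. In this section $y_k=x_k/q_k$, so that $A^{(\bq)}\bx=C\by$.

Fix $i\neq j$, and let $z_i=1$, $z_j=0$ and $0\leq z_k\leq1$ for the other $k$. Then
\begin{equation}
(C\bz)_i-(C\bz)_j=-C_{ji}+\sum_{k\neq i,j}(C_{ik}-C_{jk})z_k .
\end{equation}
Equality of the row sums gives $\sum_{k\neq i,j}(C_{ik}-C_{jk})=C_{ji}-C_{ij}$. Hence
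\begin{equation}
\label{osc}
\max_{\bz}\big[(C\bz)_i-(C\bz)_j\big]=\frac12\Big[\sum_{k\neq i,j}|C_{ik}-C_{jk}|-C_{ij}-C_{ji}\Big].
\end{equation}
This is the calculation behind Dobrushin's ergodicity coefficient \cite{dobrushin,gaubert}. It leads to the condition
\begin{equation}
\label{W}
\sum_{k\neq i,j}|C_{ik}-C_{jk}|\leq C_{ij}+C_{ji}\quad\text{for all } i\neq j .
\end{equation}

Assume (\ref{W}), and let $i$ and $j$ be the first and last groups in a decreasing ordering of $\by$. Adding a constant to all $y_k$ does not change $(C\by)_i-(C\by)_j$. So (\ref{osc}) gives $r_i(\bx)\leq r_j(\bx)$. Amplification would require $\dot x_i>0>\dot x_j$, and is therefore impossible.

Now let (\ref{W}) fail for a pair $i,j$. By (\ref{osc}) and continuity, there is a vector $\bz$ with distinct entries, largest at $i$ and smallest at $j$, such that ${\bf h}=C\bz$ has $h_i>h_j$. For small $s>0$ take $x_k=q_k[1+s(z_k-\bq^\T\bz)]$. Every leading set $S$ contains $i$ and not $j$, and
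\begin{equation}
\dot x(S)=s\sum_{k\in S}q_k(h_k-\bq^\T{\bf h})+O(s^2).
\end{equation}
As $\bq\to(\be_i+\be_j)/2$, each of these sums tends to $(h_i-h_j)/4>0$. Fix $\bq>0$ for which all of them are positive. Then $\bx$ is amplified for all small $s>0$. This proves:

\begin{theorem}
\label{t4}
The weak principle holds at every perturbation for every game (\ref{family}) if and only if (\ref{W}) holds. If (\ref{W}) fails, one of these games has amplified perturbations arbitrarily close to its Nash equilibrium.
\end{theorem}

\subsection{Mutualistic replicators}

For $n=3$ the left-hand side of (\ref{W}) equals $|C_{ji}-C_{ij}|$. So (\ref{W}) is exactly mutualism, and we recover the result of \cite{AG}. For larger $n$ that side is at least $|C_{ji}-C_{ij}|$. Thus (\ref{W}) still implies mutualism, but the converse fails.

Let $n\geq4$. Let $J$ be the antisymmetric matrix with $J_{12}=J_{23}=J_{34}=J_{41}=1$, whose only other non-zero entries are those forced by antisymmetry. Put
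\begin{equation}
\label{C}
C_{ik}=1+\tfrac34J_{ik}\quad(i\neq k).
\end{equation}
All off-diagonal entries are positive, and all row and column sums equal $n-1$. For the pair $(i,j)=(1,3)$, condition (\ref{W}) reads $3\leq2$ and fails.

Nevertheless, $\bq$ is globally stable in every game (\ref{family}) built from (\ref{C}). Put $Y=\sum_ky_k$ and $V=n\ln Y-\sum_k\ln y_k$. This function has its only minimum at $\bx=\bq$, and it diverges at the boundary of the simplex. Since $\by^\T C\by=Y^2-\sum_ky_k^2$, we get
\begin{equation}
\dot V=\frac{n\,\by^\T C\by}{Y}-(n-1)Y=Y-\frac nY\sum_ky_k^2,
\end{equation}
which is negative for $\bx\neq\bq$. So $\bq$ is asymptotically stable and attracts the whole interior.

By Theorem \ref{t4}, {\it for every $n\geq4$ there is a game with positive off-diagonal pay-offs and a globally stable interior Nash equilibrium that violates the weak principle arbitrarily close to this equilibrium.}

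An explicit member of the family for $n=4$, up to the unit of time, is
\begin{equation}
A=\begin{pmatrix}0&70&4&10\\ 1&0&7&40\\ 4&10&0&70\\ 7&40&1&0\end{pmatrix},\qquad \bp^\T=\frac1{22}(10,1,10,1).
\end{equation}
For $\bx^\T=\bp^\T+s\,(60,5,-60,-5)$ with small $s>0$ we have $y_1>y_2>y_4>y_3$ and
\begin{equation}
\dot\bx^\T=\frac s{22}\,(600,-560,-600,560)+O(s^2).
\end{equation}
To first order, the three sums (\ref{amp}) are $600$, $40$ and $600$ in units of $s/22$. All are positive.

\subsection{Summary}

For a game $A\neq0$ with a Nash equilibrium $\bp>0$ we have obtained these necessary and sufficient conditions.
\begin{itemize}
\item The principle holds near $\bp$ under (\ref{strict}), and on the whole simplex under (\ref{glob}).
\item It holds up to a spread $R$ of the ratios under (\ref{R}), and up to an invading fraction $\varepsilon$ under (\ref{strict}, \ref{eps}).
\item It holds for all perturbations weaker than $\bx^0\neq\bp$ under (\ref{loc}, \ref{finite}) with $L=\ell_{\bx^0}$.
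\item The weak principle holds for all rescalings of the columns under (\ref{W}).
\end{itemize}

\section{Conclusion}

The Le Chatelier principle is defined by infinitely many Lyapunov functions. For the replicator equation on a hereditary domain, one function controls all of them. Allahverdyan and Galstyan \cite{AG} mentioned, as a weakening worth studying, the requirement that only the largest and the smallest components of a perturbation relax. On hereditary domains this requirement is equivalent to the full principle, and its first half already suffices.

For a linear master equation the corresponding fact is familiar, since both properties amount to non-negative transition rates. The order generated by all convex divergences has been studied in that setting as the Markov order \cite{gorban} and as continuous thermomajorization \cite{lostaglio}. The argument of \cite{AG} carries the linear reasoning over to replicators wherever the state-dependent rates behind (\ref{suff}) are non-negative. Section \ref{s5c} shows that the principle can hold far outside that region. Our proof uses the truncation of section \ref{s4b} and the convexity of the growth rates in its place.

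The vertices of the polytope of vectors majorized relative to $\bp$ are known \cite{ende}; they are the perturbations (\ref{test}) with $m=1$. The test perturbations with $m>1$ appear because we must also prescribe which group is strongest. Likewise, (\ref{W}) is the known condition under which a linear flow does not increase the oscillation $\max_kz_k-\min_kz_k$ \cite{gaubert}. What Theorem \ref{t4} adds is its equivalence to the weak principle for a family of non-linear flows.

Several questions remain open. Theorem \ref{t4} concerns all rescalings at once, and it does not characterize the weak principle for a single pay-off matrix. Theorem \ref{t1} concerns hereditary domains, so it does not describe every perturbation whose own trajectory obeys the principle. Finally, the splitting (\ref{split}) relies on the linearity of the fitness, and we do not know which games with more than two players admit a similar reduction.

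\begin{thebibliography}{99}

\bibitem{neubert} M. G. Neubert and H. Caswell, Ecology {\bf 78}, 653 (1997).

\bibitem{AG} A. E. Allahverdyan and A. Galstyan, {\it Le Chatelier principle in replicator dynamics}, Phys. Rev. E {\bf 84}, 041117 (2011); arXiv:1110.5812.

\bibitem{ruch} E. Ruch, R. Schranner and T. H. Seligman, J. Chem. Phys. {\bf 69}, 386 (1978).

\bibitem{joe} H. Joe, J. Math. Anal. Appl. {\bf 148}, 287 (1990).

\bibitem{ende} F. vom Ende and G. Dirr, {\it The $d$-majorization polytope}, arXiv:1911.01061.

\bibitem{hofbauer} J. Hofbauer and K. Sigmund, {\it Evolutionary Games and Population Dynamics} (Cambridge University Press, Cambridge, 1998).

\bibitem{edmonds} J. Edmonds, {\it Submodular functions, matroids, and certain polyhedra}, in {\it Combinatorial Structures and Their Applications} (Gordon and Breach, New York, 1970), p. 69.

\bibitem{shapley} L. S. Shapley, Int. J. Game Theory {\bf 1}, 11 (1971).

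\bibitem{nagumo} M. Nagumo, Proc. Phys.-Math. Soc. Japan {\bf 24}, 551 (1942).

\bibitem{gjs} M. R. Garey, D. S. Johnson and L. Stockmeyer, Theor. Comput. Sci. {\bf 1}, 237 (1976).

\bibitem{matula} D. W. Matula and F. Shahrokhi, Discrete Appl. Math. {\bf 27}, 113 (1990).

\bibitem{bonsma} P. Bonsma, H. Broersma, V. Patel and A. Pyatkin, J. Discrete Algorithms {\bf 14}, 136 (2012).

\bibitem{zeeman} E. C. Zeeman, {\it Population dynamics from game theory}, in {\it Global Theory of Dynamical Systems}, Lecture Notes in Mathematics, Vol. 819 (Springer, Berlin, 1980), p. 471.

\bibitem{dobrushin} R. L. Dobrushin, Theory Probab. Appl. {\bf 1}, 65 (1956).

\bibitem{gaubert} S. Gaubert and Z. Qu, {\it Dobrushin ergodicity coefficient for Markov operators on cones, and beyond}, arXiv:1302.5226.

\bibitem{gorban} A. N. Gorban, P. A. Gorban and G. Judge, Entropy {\bf 12}, 1145 (2010).

\bibitem{lostaglio} M. Lostaglio and K. Korzekwa, {\it Continuous thermomajorization and a complete set of laws for Markovian thermal processes}, arXiv:2111.12130.

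\end{thebibliography}

\end{document}
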